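# Iterating the $L^p$-quantile transform: limit laws and a threshold for the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^p$-quantiles of a distribution are the ordinary quantiles of a second distribution with the same tail index. We ask what happens when this transform is applied repeatedly. For symmetric distributions and $1<p\le 2$ we find a threshold $\gamma_p$. If the tail is asymptotically Pareto with index $\gamma\in(\gamma_p,1/(p-1))$, the rescaled iterates converge to a self-similar law with the same index. For lighter tails, the iterates contract at one common exponential rate. When $p\ge 3/2$, the threshold is the index minimizing the limiting ratio of extreme $L^p$-quantiles to extreme quantiles. When $p\le 5/4$, it is strictly larger. For $p\le5/4$ and for $p=2$, all nondegenerate symmetric laws with a moment of order above $1/\gamma_p$, bounded laws included, are attracted to a single heavy-tailed law. For expectiles its tail index is $0.2178\ldots$ Two results do not require symmetry. Under a tenth moment, every limit point of the normalized expectile iterates has a tail of that same order. Under a moment of order $5/2$ and for $p$ near 1, the standardized iterates end up within $O(p-1)$ of Student's law with three degrees of freedom.

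**Keywords.** Branching random walk, expectiles, heavy tails, $L^p$-quantiles, tail index, travelling waves.

## 1 Introduction

Replacing the absolute loss that defines a quantile by a power loss gives the $L^p$-quantile of Chen (1996). The case $p=2$ is the expectile of Newey and Powell (1987). These quantities are used as risk measures (Bellini et al., 2014) and as tools for inference on heavy tails (Daouia et al., 2019).

Jones (1994) observed that such generalized quantiles are the ordinary quantiles of another distribution. Write $TY$ for a random variable whose quantiles are the $L^p$-quantiles of $Y$. Girard et al. (2020) build a tail index estimator on the comparison of $TY$ with $Y$. Their Lemmas 1 and 3 show that $TY$ has a continuous distribution, and that if $Y$ has tail index $\gamma<1/(p-1)$, then the tail of $TY$ is asymptotically that of $Y$ divided by an explicit constant $g_p(\gamma)$. The output of the transform thus satisfies the tail assumption made on its input, and the transform can be applied again. What does $T^nY$ look like for large $n$?

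The earlier work we know of concerns a single step. Student's law with $p$ degrees of freedom is a fixed point of $T$, by Koenker (1993) for $p=2$ and Bernardi et al. (2017) for integer $p$. Zou (2014) prescribes the correspondence between expectile and quantile levels, and Bignozzi et al. (2022) find further identities for Student laws. Iteration has been studied for the stationary excess operator (Harkness and Shantaram, 1969) but, to our knowledge, not for $T$.

Each step preserves the tail index and the endpoints of the support, so one might expect a limit to preserve them too. For symmetric laws and $1<p\le2$, we show that the tail index does survive above a threshold $\gamma_p$. Below it, the rate at which the iterates contract no longer depends on the initial law. For $p\le5/4$ and $p=2$, the limiting shape does not depend on it either, and this shape is heavy-tailed. For example, iterating the expectile transform on a uniform or Gaussian variable produces a tail of order $y^{-4.59\ldots}\log y$.

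The reason is that, on a logarithmic scale, the iterates move like a front of Fisher–KPP type. In the terminology of Stokes (1976), the front is *pulled* by its tail for $p\ge3/2$ and *pushed* by its bulk for $p\le5/4$. We borrow the monotone construction of Weinberger (1982) and the squeezing idea of Fife and McLeod (1977) and Rothe (1981). Our kernel has infinite mass and our nonlinearity is nonlocal, so we give these arguments in full. They rest on a formula for the odds of $T^nY$ and on a closed form for the transform of Student laws. For $p=2$ we represent $|T^nY|$ as the maximum of a branching random walk, to which known theorems apply. For $p$ near 1 we compare $T$ with a Poisson–Dirichlet average.

Section 2 fixes the notation. Section 3 states the results and what remains open. All proofs are in the Appendix.

## 2 Setting, notations and assumptions

Throughout, $1<p\le2$ and $a=p-1$. **The variable $Y$ is nondegenerate and has a finite moment of some order larger than $a$.** The law of $TY$ is defined by
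$$\mathbb P(TY>y)=\bar F^{(p)}(y)=\frac{\mathbb E(Y-y)_+^a}{\mathbb E|Y-y|^a}.\tag{2.1}$$
The map $T$ commutes with affine maps and therefore preserves symmetry, which always means symmetry about 0. For $s>a$, let
$$k(s)=\int_1^\infty a(x-1)^{a-1}x^{-s}dx=\frac{\Gamma(p)\Gamma(s-a)}{\Gamma(s)}=\frac1{g_p(1/s)},\qquad r(s)=k(s)^{1/s}.\tag{2.2}$$
Since $\mathbb E|Y-y|^a\sim|y|^a$ and $\int_0^\infty sy^{s-1}\mathbb E(Y/y-1)_+^a\,dy=k(s)\mathbb EY_+^s$, a moment of order $s>a$ passes from $Y$ to $TY$. All iterates are thus well defined.

If $Y$ has tail index $\gamma$, then $r(1/\gamma)=g_p(\gamma)^{-\gamma}$ is the limit of the ratio of its $L^p$-quantile to its quantile as the level tends to 1 (Daouia et al., 2019). Unlike $g_p$, this ratio is not monotone. Indeed $\log k$ is strictly convex, so
$$\Phi(s):=s^2(\log r)'(s)=-s\{\Psi(s)-\Psi(s-a)\}-\log k(s)\tag{2.3}$$
increases from $-\infty$ to $\infty$. Here $\Psi$ is the digamma function. Let $s_*$ be the zero of $\Phi$. The function $r$ decreases from $\infty$, through $r(p)=1$, to its minimum $r_*=r(s_*)$, and then increases to 1. We set $\gamma_p^*=1/s_*$.

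For heavy-tailed initial laws we use the following condition.

$\mathcal P(\gamma,c)$: as $y\to\infty$, $\ \mathbb P(|Y|>y)\sim(y/c)^{-1/\gamma}$.

It holds under the usual second-order condition with a negative second-order parameter.

## 3 Main results

### 3.1 The threshold

Our first result separates the tails that govern the iteration from those that do not. Let $\sigma_n$ be the median of $|T^nY|$.

**Theorem 1.** *Let $1<p\le2$. There is $\gamma_p\in[\gamma_p^*,1/p)$ such that the following holds for every symmetric $Y$, with $\lambda_p=r(1/\gamma_p)<1$.*

*i) If $\mathcal P(\gamma,c)$ holds with $\gamma_p<\gamma<1/(p-1)$, then*
$$g_p(\gamma)^{n\gamma}\,T^nY\xrightarrow{d}cW_{p,\gamma}.$$
*Here $W_{p,\gamma}$ has the unique symmetric law satisfying $\mathcal P(\gamma,1)$ and $TW_{p,\gamma}\overset d=g_p(\gamma)^{-\gamma}W_{p,\gamma}$.*

*ii) If $\mathbb E|Y|^s<\infty$ for all $0<s<1/\gamma_p$, then $\sigma_n^{1/n}\to\lambda_p$.*

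To locate the threshold we use Student laws as barriers. Below, $\le_{st}$ is the usual stochastic order.

**Proposition 1.** *Let $Y$ have density $f(y)\propto(1+y^2)^{-(\nu+1)/2}$, with $\nu>a$. Then $TY$ has density*
$$k(\nu)f(y)\left(\frac{M(1)}{M(y^2/(1+y^2))}\right)^2,\qquad M(t)={}_2F_1\!\left(-\tfrac a2,-\tfrac{\nu-p}2;\tfrac12;t\right).\tag{3.1}$$
*If $p+2\le\nu\le p+4$, then $|TY|\le_{st}r(\nu)|Y|$. If $\nu=p+2$, then also $|TY|\ge_{st}\frac{p+1}{2p}|Y|$.*

The case $\nu=p$ gives $M=1$, which is the fixed point mentioned in the Introduction. By Theorem 1, it attracts, up to scale, every symmetric law satisfying $\mathcal P(1/p,c)$.

**Theorem 2.** *i) If $3/2\le p\le2$, then $\gamma_p=\gamma_p^*$.*

*ii) If $1<p\le5/4$, then $\gamma_p>\gamma_p^*$ and*
$$r(3)<\frac{p+1}{2p}\le\lambda_p\le r(p+2)=\left(\frac2{p(p+1)}\right)^{1/(p+2)}.\tag{3.2}$$
*Moreover $\gamma_p\to1/2$ as $p\downarrow1$.*

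For instance, $\gamma_2=0.2178\ldots$, $\gamma_{3/2}\approx0.285$ and $0.9\le\lambda_{5/4}\le0.9005$.

### 3.2 Universal limits below the threshold

We begin with the pushed case, in which the normalization is purely geometric.

**Theorem 3.** *Assume $\gamma_p>\gamma_p^*$, which holds for $1<p\le5/4$. Let $\gamma_p'<\gamma_p^*$ be the other solution of $r(1/\gamma)=\lambda_p$. There is a symmetric $W_p$ satisfying $\mathcal P(\gamma_p',1)$ and $TW_p\overset d=\lambda_pW_p$ with the following property. If $Y$ is symmetric and $\mathbb E|Y|^s<\infty$ for some $s>1/\gamma_p$, then*
$$\lambda_p^{-n}\,T^nY\xrightarrow{d}cW_p\quad\text{for some }c\in(0,\infty).$$

For $p\le5/4$, (3.2) gives $1/(p+2)\le\gamma_p'<1/3$. The tail index of the limit is therefore discontinuous in the initial index. For $p$ near 1, it drops from about $1/2$ to about $1/3$ when the threshold is crossed.

For expectiles there is no such jump, and the normalization contains the logarithmic delay of Bramson (1983). Here $s_*=4.5911\ldots$ solves $(s-1)\log(s-1)=s$, and $r_*=0.7569\ldots$

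**Theorem 4.** *Let $p=2$ and $b_n=r_*^{\,n}\,n^{-3/(2s_*)}$. There is a symmetric $W_2$ with $\mathbb P(|W_2|>y)\sim s_*y^{-s_*}\log y$ such that the following holds.*

*i) If $Y$ is symmetric and $\mathbb E|Y|^s<\infty$ for some $s>s_*$, then $T^nY/b_n\xrightarrow{d}cW_2$ for some $c\in(0,\infty)$.*

*ii) If $Y$ is not necessarily symmetric and $\mathbb E|Y|^{10}<\infty$, then $(T^nY-\operatorname{med}T^nY)/b_n$ is tight, and each of its limit points $Z$ satisfies $\mathbb P(|Z|>y)\asymp y^{-s_*}\log y$ as $y\to\infty$.*

### 3.3 Powers close to 1

For $p=1$ the transform is the identity. Nevertheless, letting $n\to\infty$ and then $p\downarrow1$ selects a definite law, and no symmetry is needed.

Write $Y^\circ$ for $Y$ standardized to mean 0 and variance 1. Let $\zeta(Y,Y')$ be the supremum of $|\mathbb Ef(Y)-\mathbb Ef(Y')|$ over all $f\in C^2$ with $|f''(x)-f''(y)|\le|x-y|^{1/2}$. This is the metric of order $5/2$ of Zolotarev (1976). Convergence in $\zeta$ implies convergence in distribution.

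**Theorem 5.** *Let $Z_3$ have the Student density $2/\{\pi(1+y^2)^2\}$. There are absolute constants $p_0>1$ and $C$ such that, for $1<p\le p_0$, every $Y$ with $\mathbb E|Y|^{5/2}<\infty$ and every $n$,*
$$\zeta\big((T^nY)^\circ,Z_3\big)\le\Big(1-\frac{p-1}{40}\Big)^n\zeta(Y^\circ,Z_3)+C(p-1).$$
*In particular $\zeta(W_p^\circ,Z_3)=O(p-1)$.*

Several questions remain open. We do not decide whether $\gamma_p=\gamma_p^*$ throughout any part of $(5/4,3/2)$. Below the threshold and for $5/4<p<2$, we obtain only the exponential rate, unless $\gamma_p>\gamma_p^*$. For asymmetric laws we prove bounds, not convergence. We do not treat $p>2$, where the monotonicity argument of Lemma 1 breaks down.

## 4 Appendix

### 4.1 Preliminary results

A symmetric law is described by $u(y)=\mathbb P(X>y)$, $y>0$, where $X=|Y|$. Let $\mathcal U$ be the set of such functions $u\not\equiv0$ that are $O(y^{-s})$ for some $s>a$. We let $T$ act on $\mathcal U$ and put
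$$D_cu(y)=u(y/c),\qquad S_\lambda u(y)=Tu(\lambda y),\qquad\langle u\rangle=\frac u{1-u}.$$
We call $u$ a $\lambda$-*subsolution* if $S_\lambda u\ge u$, and a $\lambda$-*supersolution* if $S_\lambda u\le u$. We call it *regular* if it is continuous and $(1-u(y))/y$ has a finite positive limit at 0. Define
$$Ku(y)=\int_1^\infty a(x-1)^{a-1}u(xy)\,dx=\mathbb E(X/y-1)_+^a,$$
$$Ju(y)=\mathbb E\,j(X/y),\qquad j(x)=\tfrac12\{(1+x)^a+\operatorname{sgn}(1-x)|1-x|^a\}.$$
The linear operator $K$ multiplies $y^{-s}$ by $k(s)$. If $a=1$, then $j\equiv1$. If $a<1$, then $j$ decreases strictly from 1 to 0, and $j(x)\sim ax^{a-1}$ at infinity. The constant $C$ may change from line to line.

The first lemma collects the structural properties of $T$.

**Lemma 1.** *Let $u,w\in\mathcal U$.*

*i) We have $\langle Tu\rangle=Ku/Ju$ and $1-y^{-a}\mathbb EX^a\le Ju(y)\le1$. The map $T$ preserves the pointwise order. It is continuous along weakly convergent sequences dominated by an element of $\mathcal U$.*

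*ii) For $c\ge1$, $\langle D_cTu\rangle\ge c^a\langle Tu\rangle$. The inequality is reversed for $c\le1$.*

*iii) $T^nu$ is regular for all large $n$.*

*iv) If $u,w$ are regular and $w(y_1)>0$, then $D_\varepsilon u\le w$ on $(0,y_1]$ for all small $\varepsilon$.*

*v) Let $a<1$, $s>a$ and $\mathcal K=\{u:1-u\le My,\ u\le My^{-s}\}$, a weakly compact set. Then $(u,y)\mapsto y\langle Tu\rangle(y)$ extends continuously to $\mathcal K\times[0,\infty)$. If $u\le w$ are distinct elements of $\mathcal K$ and $w>0$, this function is strictly smaller at $(u,y)$ than at $(w,y)$, for all $y\ge0$.*

*Proof.* i) By symmetry, $\mathbb E(Y-y)_+^a=\frac12y^aKu(y)$ and $\mathbb E|Y-y|^a=y^a(Ku+Ju)(y)$. Hence $Tu=Ku/(Ku+Ju)$. Increasing $u$ increases $Ku$ and decreases $Ju$. The bounds follow from $0\le1-j(x)\le x^a$, and continuity from dominated convergence.

ii) The function $y^a\langle Tu\rangle(y)=\mathbb E(X-y)_+^a/\mathbb Ej(X/y)$ is nonincreasing.

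iii) Near 0 we have $1-Tu(y)\sim y^aJu(y)/\mathbb EX^a$, which settles the case $a=1$. Let $a<1$, and note that $j(x)\le C(1+x)^{a-1}$. If $1-u=O(y^b)$ with $0\le b<1-a$, then $Ju=O(y^b)$ and $1-Tu=O(y^{a+b})$. After finitely many steps we therefore have $\mathbb EX^{a-1}<\infty$. From then on $Ju(y)\sim ay^{1-a}\mathbb EX^{a-1}$, so $Tu$ is regular.

iv) Choose $z$ with $u(z)\le w(y_1)$. The inequality is clear on $[\varepsilon z,y_1]$. For $y\le\varepsilon z$ and small $\varepsilon$, we have $1-u(y/\varepsilon)\ge y/(C\varepsilon)\ge1-w(y)$.

v) The function equals $\mathbb E(X-y)_+^a/\mathbb E\{y^{a-1}j(X/y)\}$. The integrand $y^{a-1}j(x/y)$ extends continuously to $y=0$ with value $ax^{a-1}$. It is at most $Cx^{a-1}$ and is strictly decreasing in $x$. Both $X^a$ and $X^{a-1}$ are uniformly integrable over $\mathcal K$, and the two claims follow. $\square$

We use three further remarks. Iterates of a supersolution are smaller supersolutions, so a supersolution may be taken regular. If $\lambda<1$, a $\lambda$-supersolution is positive everywhere, because $T$ preserves the right endpoint. Finally, if $\langle w\rangle$ is positive, continuous and equivalent to a multiple of a power at both 0 and $\infty$, then
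$$\langle D_cw\rangle/\langle w\rangle\to1\quad\text{uniformly as }c\to1.\tag{4.1}$$

The second lemma shows how a perturbation of the odds propagates.

**Lemma 2.** *Let $u,w,Q\in\mathcal U$ with $w>0$, and let $0\le\eta<1$.*

*i) If $\langle u\rangle\le\langle w\rangle+\eta Q$, then $Ju\ge Jw/(1+\eta)$ and $\langle Tu\rangle\le(1+\eta)\langle Tw\rangle+\eta KQ/Ju$.*

*ii) If $\langle u\rangle\ge\langle w\rangle-\eta Q$, then $\langle Tu\rangle\ge(1-\eta)\langle Tw\rangle-\eta KQ/Jw$.*

*iii) On every bounded interval, $KQ/Jw\le C\langle Tw\rangle$.*

*Proof.* In case i), $u\le w+\eta Q$ and $1-u\ge(1-w)/(1+\eta)$. It remains to apply $K$ and the identity $Ju(y)=j(\infty)+\int_0^\infty(1-u(xy))|j'(x)|dx$. Case ii) is the same, starting from $u\ge w-\eta Q$ and $1-u\le(1-w)/(1-\eta)$. For iii), $y^aKQ(y)$ is bounded, while $y^aKw(y)$ is positive and nonincreasing. $\square$

We now define $\lambda_p$ as the supremum of those $\lambda$ for which a $\lambda$-subsolution with bounded support exists. For $s>a$, let $B_s$ have density $a(x-1)^{a-1}x^{-s}/k(s)$ on $(1,\infty)$. If $\psi(y)=y^{-s}\phi(\log y)$, then
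$$K\psi(\lambda y)=k(s)\lambda^{-s}\,y^{-s}\,\mathbb E\phi(\log y+\xi),\qquad\xi=\log(\lambda B_s).\tag{4.2}$$

**Lemma 3.** *i) $\lambda_p\ge r_*$.*

*ii) For every $u\in\mathcal U$, $\liminf\sigma_n^{1/n}\ge\lambda_p$. In particular, there is no $\lambda$-supersolution with $\lambda<\lambda_p$.*

*iii) If $\lambda\ge\lambda_p$ and $\lambda>r_*$, there is a $\lambda$-supersolution that is $O(y^{-s})$ for every $s$ with $r(s)<\lambda$.*

*Proof.* i) Let $\lambda<r_*$. Since $(\log k)'$ increases from $-\infty$ to 0, we can choose $s$ with $(\log k)'(s)=\log\lambda$. Then $\mathbb E\xi=0$ in (4.2), and $k(s)\lambda^{-s}>1$.

Take $\phi(x)=(L-|x|)_+$. From $\phi(x)\ge(L\mp x)_+-2(\mp x)_+$ and Jensen's inequality we get, for $|z|<L$,
$$\mathbb E\phi(z+\xi)\ge\max\{\phi(z),\mathbb E\xi_+\}-2\,\mathbb E(|\xi|-|z|)_+.$$
As $L\to\infty$, the last term is uniformly negligible compared with the maximum, as one sees by splitting at $|z|=L/2$. Hence $K\psi(\lambda\,\cdot)\ge(1+\delta)\psi$ for some $L$ and $\delta>0$.

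Let $u(y)=\eta\sup_{z\ge y}\psi(z)$. Since $Ju\le1$, we have $\langle S_\lambda u\rangle\ge(1+\delta)\eta\psi$, and so $S_\lambda u\ge\eta\psi$ for small $\eta$. As $S_\lambda u$ is nonincreasing, $S_\lambda u\ge u$.

ii) Let $v$ be a $\lambda$-subsolution with bounded support. By Lemma 1iii) and iv), $T^mu\ge D_\varepsilon T^mv$ for suitable $m\ge1$ and $\varepsilon$. Then $T^{m+n}u\ge D_{\varepsilon\lambda^n}T^mv$ for all $n$, and $T^mv$ has a positive median.

iii) Following Weinberger (1982), put $w_0=\frac12\mathbb 1_{(0,1)}$ and $w_{n+1}=\max(w_0,S_\lambda w_n)$. These functions increase with $n$ and have bounded support.

Suppose $\lambda>\lambda_p$. Then $S_\lambda w_n(1)<1/2$, since otherwise $S_\lambda w_n=w_{n+1}\ge w_n$. It follows that $Kw_n(\lambda)\le1$. This inequality extends to $\lambda=\lambda_p$ by continuity in $\lambda$, for fixed $n$. The moment of order $a$ of $w_n$ is thus at most $2\lambda^a$, and $Jw_n(\lambda y)\ge1-2y^{-a}$.

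Given $s$ with $r(s)<\lambda$, choose $y_0\ge1$ with $1-2y_0^{-a}\ge k(s)\lambda^{-s}$. The bound $w_n\le(y/y_0)^{-s}$ is trivial for $y\le y_0$. For $y\ge y_0$ it follows by induction from $Tw_n\le Kw_n/Jw_n$. The limit $w=\max(w_0,S_\lambda w)$ is the required supersolution. $\square$

### 4.2 Proofs of main results

#### 4.2.1 Proof of Proposition 1

Let $R(y)=\int_0^\infty z^af(y+z)dz$ and $L(y)=R(-y)$. The density satisfies $(1+x^2)f''+(\nu+3)xf'+(\nu+1)f=0$. Put $x=y+z$, multiply by $z^a$ and integrate by parts. This shows that $R$, and hence $L$, solves
$$(1+y^2)R''+(\nu+1-2a)yR'-a(\nu-a)R=0.$$
The Wronskian $L'R-LR'$ is therefore proportional to $(1+y^2)^af(y)$. The even solution $L+R$ is proportional to ${}_2F_1(-\frac a2,\frac{\nu-a}2;\frac12;-y^2)$. By Pfaff's transformation, this equals $(1+y^2)^{a/2}M(t)$ with $t=y^2/(1+y^2)$. The density of $TY$ is $(L'R-LR')/(L+R)^2$, which gives (3.1). The constant is fixed by $\bar F^{(p)}(y)\sim k(\nu)\mathbb P(Y>y)$.

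Put $c_\nu=k(\nu)M(1)^2$. The density of $TY$ minus that of $\lambda Y$ has the sign of
$$G(t)=(c_\nu\lambda)^{2/(\nu+1)}\{1+(\lambda^{-2}-1)t\}-M(t)^{4/(\nu+1)}.$$
If $2\le\nu-p\le4$, all Taylor coefficients of $M$ of order at least 2 are nonpositive, so $M$ is concave. Also $4/(\nu+1)<1$, so $G$ is strictly convex on $[0,1]$. It takes both signs, since the two densities have the same mass.

For $\lambda=r(\nu)$ we have $G(1)=0$. Thus $G$ is first positive and then negative, which gives $|TY|\le_{st}\lambda|Y|$. For $\lambda=1/c_\nu$ we have $G(0)=0$, and the order is reversed. When $\nu=p+2$, $M(t)=1+at$ and $c_\nu=2p/(p+1)$. $\square$

#### 4.2.2 Proof of Theorem 1

By Proposition 1 and Lemma 3, $r_*\le\lambda_p\le r(p+2)<1$. Define $\gamma_p\in[\gamma_p^*,1/p)$ by $r(1/\gamma_p)=\lambda_p$.

For i), we may take $c=1$. Put $\kappa=1/\gamma$, $\lambda=r(\kappa)>\lambda_p$ and $S=S_\lambda$. By Lemma 1i), $S$ preserves the property $u\sim y^{-\kappa}$. Fix $0<\delta<a$ with $\kappa+\delta<s_*$. Then $\theta=k(\kappa+\delta)\lambda^{-\kappa-\delta}<1$.

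*Subsolutions.* For $M\ge1/(1-\theta)$, let $\psi_M=(y^{-\kappa}-My^{-\kappa-\delta})_+$ and $\underline u_M(y)=\sup_{z\ge y}\psi_M(z)$. The number $m=K\underline u_M(\lambda y)$ lies between $y^{-\kappa}-\theta My^{-\kappa-\delta}$ and $y^{-\kappa}$. Where $\psi_M>0$ we have $y>1$, and so
$$S\underline u_M(y)\ge m-m^2\ge y^{-\kappa}-(\theta M+1)y^{-\kappa-\delta}\ge\psi_M(y).$$
Hence $S\underline u_M\ge\underline u_M$.

*Supersolutions.* Take $\lambda_p<\lambda'<\min(\lambda,1)$ and a regular $\lambda'$-supersolution $w=O(y^{-s_*})$. By Lemma 1ii), $\langle Sw\rangle\le(\lambda'/\lambda)^a\langle w\rangle$. Let $Q=\min(1,y^{-\kappa}+y^{-\kappa-\delta})$ and define $v_\eta$ by $\langle v_\eta\rangle=\langle w\rangle+\eta Q$. For large $y$, uniformly in $\eta<1$,
$$\frac{KQ(\lambda y)}{Jv_\eta(\lambda y)}\le(y^{-\kappa}+\theta y^{-\kappa-\delta})(1+Cy^{-a})\le Q(y).$$
Using Lemma 2iii) for the other values of $y$, Lemma 2i) gives
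$$\langle Sv_\eta\rangle\le(1+C\eta)\langle Sw\rangle+\eta Q\le\langle v_\eta\rangle$$
for small $\eta$. Thus $\overline u_\eta=D_{\eta^{-1/\kappa}}v_\eta$ is a supersolution equivalent to $y^{-\kappa}$.

If $u\sim y^{-\kappa}$ is regular and $c>1$, then for large $M$ and small $\eta$,
$$D_{1/c}\,\underline u_M\le u\le D_c\,\overline u_\eta.\tag{4.3}$$
The first inequality holds because the support of $\psi_M$ recedes to infinity. The second says that $u(c\eta^{-1/\kappa}y)\le v_\eta(y)$. For $y\le1$, this follows from Lemma 1iv) and $v_\eta\ge w$. For $y\ge1$, it follows from $\langle v_\eta\rangle\ge\eta y^{-\kappa}$.

Apply (4.3) to high iterates of $\underline u_M$ and $\overline u_\eta$. It shows that the monotone sequences $S^n\underline u_M$ and $S^n\overline u_\eta$ converge to fixed points of $S$ that are equivalent to $y^{-\kappa}$.

*Uniqueness.* Let $w_1,w_2$ be two such fixed points. They are regular, so $\langle w_1\rangle/\langle w_2\rangle$ is bounded. By Lemma 1ii), there is a least $c$ with $w_1\le D_cw_2$, and $c\ge1$.

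Suppose $c>1$. Then $Kw_1/KD_cw_2$ is continuous and smaller than 1, and its limits at 0 and $\infty$ are smaller than 1. Since $Jw_1\ge JD_cw_2$, we obtain $\langle w_1\rangle\le(1-\varepsilon)\langle D_cw_2\rangle$ for some $\varepsilon>0$. By (4.1), $c$ is not minimal. Hence $w_1\le w_2$, and equality follows by exchanging their roles.

Now apply $S^n$ to (4.3), with $u$ a regular iterate of the initial law. Letting $n\to\infty$ and then $c\downarrow1$ proves i).

For ii), $u\le\min(1,Cy^{-s})$ for each $s\in(a,1/\gamma_p)$. By i) and monotonicity, $\limsup\sigma_n^{1/n}\le r(s)$. Let $s\uparrow1/\gamma_p$ and use Lemma 3ii). $\square$

#### 4.2.3 Proof of Theorem 2

i) It suffices to show that $p+2\le s_*\le p+4$. Indeed, Proposition 1 then provides an $r_*$-supersolution, and Lemma 3 gives $\lambda_p=r_*$. By (2.3),
$$\Phi(p+2)=\log\frac{p(p+1)}2-(p+2)\{\Psi(p+2)-\Psi(3)\}.$$
At $p=3/2$ this equals $\log\frac{15}8-\frac72(\frac{47}{30}-2\log2)=-0.0026\ldots$ Since $x\Psi'(x)>1$, its derivative in $p$ on $[3/2,2]$ is at most $\frac23+\frac25-0.18-1<0$. So $\Phi(p+2)<0$. On the other hand, concavity and $\Psi'(5)<1/4$ give
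$$\Phi(p+4)=\sum_{i=1}^4\log\Big(1+\frac ai\Big)-(p+4)\{\Psi(5+a)-\Psi(5)\}\ge a\log5-\frac{3a}2>0.$$

ii) We have $k(3)=(1-a)(1-a/2)\pi a/\sin(\pi a)$. Expanding the logarithms gives
$$3\log\frac{p+1}{2p}-\log k(3)=\sum_{m\ge2}c_ma^m,$$
where $mc_m=-2+2^{2-m}$ for odd $m$, and $mc_m=4-2^{1-m}-2\sum_{i\ge1}i^{-m}>0$ for even $m$. In particular $c_2>0.105$, $c_3=-0.5$, $c_4>0.427$, and $c_m\ge-0.4$ for odd $m\ge5$. For $0<a\le1/4$, the sum therefore exceeds
$$a^2\Big(0.105-0.5a+0.427a^2-\frac{0.4a^3}{1-a^2}\Big)\ge a^2(0.105-0.5a+0.32a^2)\ge0.$$
Together with Proposition 1, this gives $r(3)<(p+1)/(2p)\le r(p+2)$, and hence $p+2>s_*$. Theorem 1ii) thus applies to the Student law with $\nu=p+2$. Its iterates contract no faster than $\{(p+1)/(2p)\}^n$, by Proposition 1. This proves (3.2), and so $\lambda_p>r_*$.

As $a\downarrow0$, (3.2) gives $a^{-1}\log\lambda_p\to-1/2$, while $a^{-1}\log r(s)\to-\{\Psi(s)-\Psi(1)\}/s$. The strictly concave function $\Psi(s)-\Psi(1)-s/2$ vanishes at 2 and 3. The smaller root of $r(s)=\lambda_p$ therefore tends to 2. $\square$

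#### 4.2.4 Proof of Theorem 3

Here $a<1$, by Theorem 2i). Put $\lambda=\lambda_p$, $S=S_\lambda$ and $\kappa=1/\gamma_p'$. By Lemma 3iii), there is a regular $\lambda$-supersolution $w$ that is $O(y^{-s})$ for every $s<\kappa$. Fix $s\in(1/\gamma_p,\kappa)$ such that the initial law $u$ is $O(y^{-s})$, and let $P=\min(1,y^{-s})$.

We have $k(s)\lambda^{-s}<1$ and $\langle w\rangle=o(P)$ at infinity. Hence there are $\theta,\eta_0\in(0,1)$ and $y_0\ge1$ such that, on $[y_0,\infty)$,
$$\langle w\rangle\le\eta_0P,\qquad\langle w\rangle+(1+\eta_0)\frac{KP(\lambda\,\cdot)}{Jw(\lambda\,\cdot)}\le\theta P.\tag{4.4}$$
By Lemma 2i), for every supersolution $w'\le w$ and every $\eta\le\eta_0$,
$$\langle v\rangle\le\langle w'\rangle+\eta P\quad\Longrightarrow\quad\langle Sv\rangle\le\langle w'\rangle+\theta\eta P\ \text{ on }[y_0,\infty).\tag{4.5}$$

*Step 1: $w$ is a fixed point.* Suppose that $w'=Sw\ne w$. By Lemma 1v), $\langle Sw'\rangle\le(1-\delta)\langle w'\rangle$ on $(0,y_0]$ for some $\delta>0$. Define $v$ by $\langle v\rangle=\langle w'\rangle+\eta P$, with $\eta$ small.

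On $(0,y_0]$, Lemma 2 gives $\langle Sv\rangle\le(1+C\eta)(1-\delta)\langle v\rangle$. On $[y_0,\infty)$, (4.5) gives $\langle Sv\rangle\le\langle v\rangle-(1-\theta)\eta P$, and there $\langle v\rangle\le2P$. So $\langle Sv\rangle\le(1-\delta')\langle v\rangle$ everywhere, for some $\delta'>0$. By (4.1), $Sv\le D_cv$ for some $c<1$. Then $v$ is a $c\lambda_p$-supersolution, contrary to Lemma 3ii).

*Step 2: stability.* Let $\langle v\rangle\le\langle w\rangle+\eta P$, with $\eta$ small. Lemma 2 and (4.4) give $\langle Sv\rangle\le(1+C\eta)\langle w\rangle+\theta\eta P$. By Lemma 1ii), with $c=(1+C\eta)^{1/a}$,
$$\langle D_{1/c}Sv\rangle\le\langle w\rangle+\theta\eta P.$$
Likewise, $\langle v\rangle\ge\langle w\rangle-\eta P$ implies $\langle D_{1/c}Sv\rangle\ge\langle w\rangle-\theta c^{-s}\eta P$, with $c=(1-C\eta)^{1/a}$. Under iteration the errors decay geometrically, so the product of the dilation factors is $1+O(\eta)$. Hence there is $\theta_1<1$ such that, for small $\eta$ and all $n$,
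$$\begin{aligned}\langle v\rangle\le\langle w\rangle+\eta P&\ \Longrightarrow\ \langle S^nv\rangle\le\langle D_{1+C\eta}w\rangle+C\theta_1^n\eta P,\\ \langle v\rangle\ge\langle w\rangle-\eta P&\ \Longrightarrow\ \langle S^nv\rangle\ge\langle D_{1-C\eta}w\rangle-C\theta_1^n\eta P.\end{aligned}\tag{4.6}$$

*Step 3: convergence.* We may assume that $u$ is regular. For small $\varepsilon$, $D_\varepsilon u$ satisfies the first hypothesis of (4.6), by Lemma 1iv) and $u=O(y^{-s})$. Also $D_{1/\varepsilon}u$ satisfies the second, by Lemma 1iv) and $\langle w\rangle=o(P)$. Thus $u_n=S^nu$ stays in a set $\mathcal K$ as in Lemma 1v), and
$$\langle u_n\rangle\le\langle D_Cw\rangle+o(1)P\quad\text{as }n\to\infty.\tag{4.7}$$
The set $\Omega$ of limit points of $(u_n)$ is compact, satisfies $S\Omega=\Omega$, and lies between two dilates of $w$. After dilating $u$, we may assume that 1 is the least $c$ such that $v\le D_cw$ for all $v\in\Omega$.

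Suppose that $w\notin\Omega$. By Lemma 1v), compactness and $S\Omega=\Omega$, there is $\delta>0$ such that $\langle v\rangle\le(1-\delta)\langle w\rangle$ on $(0,y_0]$ for all $v\in\Omega$. As $w$ is regular, there is $c<1$ such that $v\le D_cw$ on $(0,y_0]$ for all $v\in\Omega$. Let $\eta\ge0$ be minimal such that $\langle v\rangle\le\langle D_cw\rangle+\eta P$ for all $v\in\Omega$. Then $\eta\le\eta_0$ by (4.4), and $\eta\le\theta\eta$ by (4.5). So $\eta=0$, which contradicts the normalization.

Therefore $w\in\Omega$. For each $\varepsilon>0$, Lemma 1v) and (4.7) provide an $n$ with
$$(1-\varepsilon)\langle w\rangle-\varepsilon P\le\langle u_n\rangle\le(1+\varepsilon)\langle w\rangle+\varepsilon P.$$
By Lemma 1ii) and (4.6), $\Omega$ lies between $D_{1-C\varepsilon}w$ and $D_{1+C\varepsilon}w$. Hence $\Omega=\{w\}$.

*Step 4: the tail of $w$.* We use a renewal argument in the manner of Goldie (1991). Let $\phi(x)=e^{\kappa x}w(e^x)$, $\xi=\log(\lambda B_\kappa)$ and $f=\phi-\mathbb E\phi(\cdot+\xi)$. By (4.2),
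$$f(x)=e^{\kappa x}\{w(e^x)-Kw(\lambda e^x)\}.$$
This function is continuous. By Lemma 1i), it is $O(e^{-ax/2})$ at $+\infty$ and $O(e^{(\kappa-a)x})$ at $-\infty$.

For small $\varepsilon>0$ we have $\phi(x)\le Ce^{\varepsilon x}$ on $\mathbb R$, and $\mathbb Ee^{\varepsilon\xi}=k(\kappa-\varepsilon)\lambda^{\varepsilon-\kappa}<1$. Thus $\mathbb E\xi<0$ and $\phi(x)=\sum_{n\ge0}\mathbb Ef(x+\xi_1+\dots+\xi_n)$, where the $\xi_i$ are independent copies of $\xi$. By the key renewal theorem on the line (Feller, 1971, Section XI.9), $\phi(x)\to\int f/|\mathbb E\xi|$ as $x\to\infty$.

It remains to see that this limit is positive. Consider the positive linear operator $\mathcal L\psi=K\psi(\lambda\,\cdot)/\{1+Kw(\lambda\,\cdot)\}$. We have $\mathcal Lw\le w$ and $\mathcal Ly^{-s}\le y^{-s}$. Let $\psi=y^{-\kappa}+y^{-\kappa-a}$. Since $r(\kappa+a)>\lambda$ and $Kw=o(y^{-a})$, we have $\mathcal L\psi>\psi$ on some $[y_1,\infty)$.

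The ratio $(w+\varepsilon y^{-s})/\psi$ tends to infinity, so it has a minimum on $[\lambda y_1,\infty)$. The three inequalities for $\mathcal L$ show that this minimum is not attained in $[y_1,\infty)$. Letting $\varepsilon\downarrow0$ gives $w/\psi\ge\min_{[\lambda y_1,y_1]}w/\psi>0$ on $[y_1,\infty)$. A suitable dilate of $w$ is therefore the survival function of $|W_p|$. $\square$

#### 4.2.5 Proof of Theorem 4

i) For $p=2$, Lemma 1i) reads $1-Tu=1/(1+Ku)$, with $Ku(y)=\int_1^\infty u(xy)dx$. Let $E$ be standard exponential. Given $E$, let $(\tau_i)$ be a Poisson process of rate $E$ on $(1,\infty)$. For independent copies $X_i$ of $X$,
$$\mathbb P\Big(\sup_iX_i/\tau_i\le y\Big)=\mathbb Ee^{-E\,Ku(y)}=1-Tu(y).$$
Consider the branching random walk $(V_v)$ whose displacements are the $-\log\tau_i$. By induction,
$$|T^nY|\overset d=\sup_{|v|=n}e^{V_v}X_v,\tag{4.8}$$
where the $X_v$ are independent copies of $X$. Replacing $Y$ by $TY$, we may assume $X>0$ almost surely.

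The log-Laplace transform of the walk is $\ell(s)=-\log(s-1)$. It satisfies $s_*\ell'(s_*)=\ell(s_*)$, $\ell'(s_*)=\log r_*$ and $\ell''(s_*)<\infty$. The walk is nonlattice and never dies out, and $\sum_i(1+\log\tau_i)\tau_i^{-s_*}$ has finite variance. Under these conditions, with infinitely many offspring allowed, the following results are known.

* The derivative martingale converges to a limit $D>0$ (Aïdékon, 2013), and $\mathbb E(D\mathbb 1_{\{D\le x\}})\sim\log x$ (Buraczewski et al., 2021, Theorem 2.1).
* The point process of the $V_v-\log b_n$, $|v|=n$, converges vaguely in law. Given $D$, the limit is a Poisson process with intensity proportional to $De^{-s_*x}dx$, whose points carry independent, identically distributed decorations (Madaule, 2017).
* Suppose that independent, identically distributed marks with upper tail $O(e^{-sx})$, $s>s_*$, are added to the points of generation $n$. Then the convergence persists, with such marks added to the points of the limit (Ghosh and Mallein, 2026, Theorem 1.7).

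We apply the last result to the marks $\log X_v$. To pass to the maximum, we must check that no point escapes to $+\infty$. Condition on generation $n-1$ and its exponential variables $E_v$. The points $e^{V_v}X_v/b_n$, $|v|=n$, then form a Poisson process, and the mean number of them above $y$ is
$$N_n(y)=\sum_{|v|=n-1}E_v\,Ku(b_ne^{-V_v}y)<\infty.$$
Since $yN_n(y)$ is nonincreasing, $N_n(A)\le2\{N_n(1)-N_n(2)\}/A$ for $A\ge1$. The difference in braces is tight, because the number of points in $(1,2]$ is tight. This gives the required control.

The maximum therefore converges to that of the limit process, so that
$$\mathbb P(|T^nY|\le b_ny)\to\mathbb E\exp\{-D(y/c)^{-s_*}\}$$
for some $c>0$, which is finite by tightness. Define $W_2$ by taking $c=1$. Karamata's theorem gives $\mathbb E(De^{-tD})\sim\log(1/t)$ as $t\downarrow0$. Hence $1-\mathbb Ee^{-tD}\sim t\log(1/t)$, which is the stated tail.

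ii) We trap the iterates between two symmetric iterations. For a law with quantile function $q$, median $m$ and mean $\mu$, put
$$h^+(t)=q(1-t/2)-m,\qquad h^-(t)=m-q(t/2)\qquad(0<t<1),$$
$$\Lambda^+(t)=\int_0^t\{q(1-x/2)-\mu\}dx,\qquad\Lambda^-(t)=\Lambda^+(2-t)\qquad(0<t<2).$$
The expectile $e$ of level $1-\tau/2$ solves $\tau(e-\mu)=2(1-\tau)\mathbb E(Y-e)_+$. Moreover $2\mathbb E(Y-e)_+=\sup_t\{\Lambda^+(t)-t(e-\mu)\}$. So $TY$ has median $\mu$, and its functions $h^\pm$ are $\mathcal Q\Lambda^\pm$, where
$$\mathcal Q\Lambda(\tau)=\sup_{0<t<2}\frac{\Lambda(t)}{t+z},\qquad z=\frac\tau{1-\tau}.$$
This is a form of the representation of expectiles in Bellini et al. (2014). For a symmetric law with $h^\pm=H$, it becomes the monotone map $\mathcal TH=\mathcal QA_H$, where $A_H(t)=\int_0^{t\wedge1}H$.

Write $A^\pm=A_{h^\pm}$ and $\Delta=\mu-m$, so that $\Lambda^\pm=A^\pm\mp\Delta t$ on $(0,1]$. Let $h_n^\pm$ correspond to $T^nY$, and put $\bar h_n=(h_n^++h_n^-)/2$. Subadditivity of the supremum gives
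$$\bar h_{n+1}\ge\mathcal T\bar h_n.\tag{4.9}$$

For the upper bound, write $f\preceq g$ for positive functions if $g/f$ is nonincreasing and at least 1. This relation is preserved by $f\mapsto A_f$. It is also preserved by $\mathcal Q$. To see this, let $\Lambda\preceq\Lambda'$ and $z_1<z_2$. Then, for all $t,t'$,
$$\frac{\Lambda(t)}{t+z_1}\,\frac{\Lambda'(t')}{t'+z_2}\le\sup_x\frac{\Lambda(x)}{x+z_2}\ \sup_x\frac{\Lambda'(x)}{x+z_1}.$$
Indeed, the left side increases when we exchange $z_1$ and $z_2$ if $t'\le t$, and when we exchange $\Lambda$ and $\Lambda'$ if $t'>t$.

We claim that if $h_n^\pm\preceq H$ with $H$ integrable, then $h_{n+1}^\pm\preceq H'$ for some $H'\le\mathcal TH$. By reflection, assume $\Delta\ge0$. Let $c=A_H(1)/A^+(1)\ge1$, and set
$$\Lambda=\Lambda^+A_H/A^+\ \text{ on }(0,1],\qquad\Lambda=c\Lambda^-\ \text{ on }[1,2).$$
Then $\Lambda\le A_H$, because $\Lambda^+\le A^+\le A^+(1)$ on $(0,1]$. On $(0,1]$ we have $\Lambda^+\preceq\Lambda$. There, also,
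$$\frac\Lambda{\Lambda^-}=\frac{A_H}{A^-}\cdot\frac{1-\Delta t/A^+}{1+\Delta t/A^-}$$
decreases to $c$, since $t/A^\pm$ is nondecreasing. The common maximum of $\Lambda^+$ and $\Lambda^-$ is attained by $\Lambda^+$ in $(0,1]$. Hence replacing $\Lambda^+$ by $\Lambda^-$ on $[1,2)$ does not change $\mathcal Q\Lambda^+$. After this replacement $\Lambda^\pm\preceq\Lambda$ on $(0,2)$, and $H'=\mathcal Q\Lambda$ proves the claim.

To start the induction, let $\beta=\max\Lambda^+$, computed for $Y$. The functions $(2+z)h_1^\pm$ are nonincreasing and at least $\beta$. Thus $H=(2+z)h_1^+h_1^-/\beta$ satisfies $h_1^\pm\preceq H$. The tenth moment gives $H(\tau)=O(\tau^{-1/5})$ as $\tau\downarrow0$. The claim and (4.9) yield
$$\mathcal T^{n-1}\bar h_1\le\max(h_n^+,h_n^-)\le\mathcal T^{n-1}H.$$
Since $5>s_*$, part i) applies to both bounds. Divided by $b_n$, they converge to positive multiples of the function $h^+$ of $W_2$. Tightness and the order of the tails follow. $\square$

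#### 4.2.6 Proof of Theorem 5

In this proof $a$ is small and all constants are absolute. Let $(\pi_i)$ be the points of a Poisson process with intensity $x^{-1-a}dx$ on $(0,\infty)$, and put $P_i=\pi_i/\sum_l\pi_l$. Let $\mathcal AY=\sum_iP_iY_i$, where the $Y_i$ are independent copies of a standardized $Y$. A size-biased pick from $(P_i)$ has the Beta$(1-a,a)$ law (Pitman and Yor, 1997), so that
$$\mathbb E\sum_iP_i^s=\frac{\Gamma(s-a)}{\Gamma(s)\Gamma(1-a)}.$$
In particular $\mathcal AY$ has mean 0 and variance $1-a$.

For fixed weights, $\zeta(\sum w_iY_i,\sum w_iY_i')\le\zeta(Y,Y')\sum w_i^{5/2}$ (Zolotarev, 1976). As in the contraction method of Rachev and Rüschendorf (1995), we condition on the weights and obtain, for standardized $Y$ and $Y'$,
$$\zeta\big((\mathcal AY)^\circ,(\mathcal AY')^\circ\big)\le\beta_a\,\zeta(Y,Y'),\tag{4.10}$$
$$\beta_a=\frac{\Gamma(5/2-a)(1-a)^{-5/4}}{\Gamma(5/2)\Gamma(1-a)}=1-\Big(\frac{17}{12}-2\log2\Big)a+O(a^2).$$
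Note that $17/12-2\log2>0.03$.

We next compare $\mathcal A$ with $T$, through a classical calculation for such averages (see Pitman, 2018). Let $R=\mathbb E(Y-y)_+^a$ and $L=\mathbb E(y-Y)_+^a$. The sums $\sum\pi_i(Y_i-y)_+$ and $\sum\pi_i(y-Y_i)_+$ are jointly distributed as $R^{1/a}\Sigma$ and $L^{1/a}\Sigma'$, where $\Sigma,\Sigma'$ are independent copies of a positive $a$-stable variable. Hence $\mathbb P(\mathcal AY>y)=\mathbb P((\Sigma'/\Sigma)^a<R/L)$. By Lamperti (1958), $(\Sigma'/\Sigma)^a$ has density
$$\frac{\sin\pi a}{\pi a}\cdot\frac1{1+2x\cos\pi a+x^2}=\frac{1+O(a^2)}{(1+x)^2},\qquad x>0.$$
Comparing with (2.1), we find that, uniformly in $y$ and $Y$,
$$\mathbb P(TY>y)=(1+O(a^2))\,\mathbb P(\mathcal AY>y),\qquad\mathbb P(TY\le y)=(1+O(a^2))\,\mathbb P(\mathcal AY\le y).\tag{4.11}$$
So $TY$ has mean $O(a^2)$ and variance $1-a+O(a^2)$. Consequently $|(TY)^\circ-TY/\sqrt{1-a}|\le Ca^2(1+|TY|)$.

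Between standardized variables, the test functions for $\zeta$ may be taken with $f(0)=f'(0)=f''(0)=0$, so that $|f'(x)|\le|x|^{3/2}$. Integrate (4.11) against such derivatives, and use $\mathbb E|\mathcal AY|^{5/2}\le\mathbb E|Y|^{5/2}$. This gives
$$\zeta\big((TY)^\circ,(\mathcal AY)^\circ\big)\le Ca^2\,\mathbb E|Y|^{5/2}.\tag{4.12}$$

Let $U$ be the standardized Student variable with $p+2$ degrees of freedom. Both factors in Proposition 1, $(p+1)/(2p)$ and $r(p+2)$, equal $1-a/2+O(a^2)$. The quantiles of $(TU)^\circ$ and $U$ thus have ratio $1+O(a^2)$, uniformly in the level, and $\zeta((TU)^\circ,U)\le Ca^2$.

Put $d_n=\zeta((T^nY)^\circ,U)$. A multiple of $|x|^{5/2}$ is a test function, so $\mathbb E|(T^nY)^\circ|^{5/2}\le C(1+d_n)$. Apply (4.12) to both $(T^nY)^\circ$ and $U$. The triangle inequality and (4.10) give
$$d_{n+1}\le\beta_ad_n+Ca^2(1+d_n)\le(1-a/40)\,d_n+Ca^2.$$
Hence $d_n\le(1-a/40)^nd_0+Ca$. Finally, the densities of $U$ and $Z_3$ differ by at most $Ca(1+y^2)^{-2}\log(2+y^2)$, so $\zeta(U,Z_3)\le Ca$. This proves the bound. The statement on $W_p$ follows by taking $Y=W_p$ and letting $n\to\infty$. $\square$

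The same Student law is known as the self-similar profile of another random averaging scheme, the one-dimensional inelastic Maxwell model (Baldassarri et al., 2002).
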